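# When Do Finitely Many Ridge Vectors Solve a Deterministic Semi-Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge functions with a fixed finite set of ridge vectors are never dense on a convex state space of dimension $q\ge2$. We ask when they nevertheless give the exact value of the linear program of a deterministic average cost semi-Markov decision process. Suppose that an optimal bias function has Hölder smoothness $\beta$, and that its reduced cost grows at least like the $p$th power of the distance from a set of upper box dimension at most $k$. We prove that finitely many ridge vectors suffice for each such problem if and only if $2k+p/\beta<1$. For smooth bias functions the critical dimension is therefore $1/2$, for every $q\ge2$. We also give an algorithm that generates breakpoints and random ridge vectors, solving one semi-infinite program exactly per iteration. It converges almost surely, and under the criterion with $p\ge2$ it stops adding ridge vectors. For an optimal cycle with $p=2$ and $\beta>2$, starting from $q(q+1)/2$ ridge vectors, its gap decreases geometrically in the number of breakpoints. This order is best possible.

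## 1 Introduction

The optimal average cost of a Markov decision process on a continuous state space can be expressed as the value of an infinite dimensional linear program. Following Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003), one obtains lower bounds by confining the bias function to the span of a finite basis. For deterministic semi-Markov decision processes (SMDPs), Klabjan and Adelman (2007) generate the basis automatically. They use *ridge functions*

$$v(x)=\sum_{j=1}^n f_j(r^jx),\qquad x\in X\subset\mathbb R^q,$$

where the $r^j$ are *ridge vectors* and the *profiles* $f_j$ are piecewise linear. Their algorithm repeatedly adds breakpoints or new ridge vectors. They prove convergence provided that the generated breakpoints remain separated along a subsequence. The method is applied to joint replenishment in Adelman and Klabjan (2012) and adapted to revenue management in Adelman *et al.* (2025).

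Their convergence proof rests on the density of ridge functions, which requires infinitely many ridge vectors when $q\ge2$, see Lin and Pinkus (1993). Density, however, is more than the linear program needs. The bias function has to be accurate near the states that an optimal policy keeps visiting, and elsewhere the constraints may have slack. This suggests a question that, to our knowledge, has not been studied. *When can one stop adding ridge vectors and close the remaining gap with breakpoints alone?*

We answer it in terms of three parameters. Suppose that an optimal bias function has smoothness $\beta$, and that the slack of the dual constraints grows at least like the $p$th power of the distance from a set $Z$ of upper box dimension at most $k$. Growth conditions of this kind are known in optimal control as strict dissipativity, see e.g. Grüne (2021) and Schwenkel *et al.* (2022). We show that every such problem admits a finite exact set of ridge vectors if and only if

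$$2k+\frac p\beta<1 .$$

When the inequality holds, sufficiently many random vectors will do. When it fails, even with equality, there is a single problem on which every finite set of ridge vectors leaves a gap.

The closest results in approximation theory concern representing a function *on* a given set by ridge functions with prescribed directions, see Sternfeld (1978), Braess and Pinkus (1993), and Ismailov (2020). They do not detect our obstruction. In our counterexamples, one ridge vector already represents every continuous function on $Z$. The difficulty is to control the error *near* $Z$.

The quantity $1-2k$ comes from Hunt and Kaloshin (1999). They show that almost every linear map into $\mathbb R^n$ has a Hölder inverse on $Z$, with any positive exponent below $1-2k/n$. Our sufficiency proof combines their counting argument for $n=1$ with a multiscale extension in the manner of Whitney (1934). Since their exponent improves with $n$, and $q$ projections determine the state outright, one might expect additional ridge vectors to move the threshold. Our main construction shows that they do not. It uses about $\eta^{-1/2}$ points to force two local polynomial approximations of a profile to agree, at resolution $\eta$, whatever their relative position. The underlying device is the familiar one of baby steps and giant steps.

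We then turn the criterion into an algorithm. It needs no knowledge of $Z$, and its convergence requires no hypothesis on the generated breakpoints. Under quadratic growth, with $2k+2/\beta<1$ and enough initial ridge vectors, it reaches gap $\epsilon$ with at most $\epsilon^{-k/2-o(1)}$ breakpoints. If $Z$ is a cycle, $O(\log(1/\epsilon))$ breakpoints suffice. The constants depend on the problem and on the sampled vectors, but the exponents do not depend on $q$. By comparison, the error bounds of Mohajerin Esfahani *et al.* (2018) and Pakiman *et al.* (2020), which cover stochastic models under different hypotheses, are polynomial in the number of basis functions. Rates governed by the size of the nearly optimal set are familiar from global optimization, e.g. Munos (2011).

Section 2 sets up the linear programs and states the criterion. Section 3 contains the two approximation theorems behind it, and Section 4 derives the criterion from them. The algorithm is analyzed in Section 5. Two technical proofs are deferred to the appendices.

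## 2 Overview of the Linear Programs and the Criterion

We write $|x|$ for the Euclidean norm, $rx$ for the inner product, and $[n]=\{1,\dots,n\}$. The closed $h$-neighborhood of a point or a set $Y$ is $B(Y,h)$. For a nonempty compact set $Z$, let $d(x)$ be the distance from $x$ to $Z$. Let $N(Z,h)$ be the largest number of points of $Z$ that are pairwise more than $h$ apart. The upper box dimension of $Z$ is

$$\dim Z=\limsup_{h\to0}\frac{\log N(Z,h)}{\log(1/h)} .$$

For $0<\beta<\infty$ and $m=\lceil\beta\rceil-1$, let $C^\beta$ be the space of functions on a Euclidean space whose derivatives up to order $m$ are bounded, those of order $m$ being Hölder continuous with exponent $\beta-m$. Its norm is $\|\cdot\|_\beta$. Thus functions in $C^2$ have a Lipschitz gradient. We set $C^\infty=\bigcap_\beta C^\beta$ and $p/\infty=0$. The letter $C$ denotes constants that may change from line to line.

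### 2.1 Formulation

Let $X\subset\mathbb R^q$ be the state space, with $q\ge2$, and let $K$ be the set of admissible state-action pairs. Action $a$ in state $x$ costs $c(x,a)$, lasts $\tau(x,a)$, and leads to the state $s(x,a)$.

Throughout we impose Assumptions B1–B10 of Klabjan and Adelman (2007), which amount to the following.

- $X$ is convex and full-dimensional, and $K$ is a compact subset of a Euclidean space.
- $s$ and $\tau\ge0$ are continuous, $c\ge0$ is lower semi-continuous with compact range, and $c+\tau\ge1$.
- Some decision rule has finite average cost, and the states communicate with bounded cost and time.

For a finite measure $\mu\ge0$ on $K$, define the measures $\nu$ and $\bar\mu$ on $X$ by

$$\nu(u)=\int_K[u(x)-u(s(x,a))]\,\mathrm d\mu,\qquad \bar\mu(u)=\int_K[u(x)+u(s(x,a))]\,\mathrm d\mu .$$

The signed measure $\nu$ is the flow imbalance, and $|\nu|\le\bar\mu$. The primal problem (P) minimizes $\int c\,\mathrm d\mu$ subject to $\int\tau\,\mathrm d\mu=1$ and $\nu=0$. The dual problem (D) maximizes $\rho$ over pairs $(\rho,u)$, with $u$ bounded and measurable, such that

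$$\tau(x,a)\rho+u(x)-u(s(x,a))\le c(x,a)\qquad\text{for every }(x,a)\in K. \tag{1}$$

The two problems have the same finite value $\rho^*$ (Klabjan and Adelman, 2007, Theorem 1).

Ridge vectors have Euclidean length one, and profiles are always continuous. A ridge function is *piecewise linear* if its profiles are piecewise linear with finitely many breakpoints. The phrase "almost every" refers to ridge vectors drawn independently and uniformly from the unit sphere.

**Definition 1.** For a finite set $R$ of ridge vectors, let $\rho(R)$ be the supremum of $\rho$ over the solutions of (1) in which $u$ is a piecewise linear ridge function with ridge vectors in $R$. The set $R$ is *exact* if $\rho(R)=\rho^*$.

### 2.2 The Growth Condition

**Definition 2.** Let $k\ge0$, $0<\beta\le\infty$, and $0<p<\infty$. An SMDP is of *type* $(k,\beta,p)$ if there are a nonempty compact set $Z\subseteq X$ with $\dim Z\le k$, a function $u^*\in C^\beta$, and $\lambda>0$ such that for every $(x,a)\in K$

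$$c(x,a)-\tau(x,a)\rho^*-u^*(x)+u^*(s(x,a))\ \ge\ \lambda\big[d(x)^p+d(s(x,a))^p\big]. \tag{2}$$

Integrating (2) shows that optimal solutions of (P) use only states in $Z$. The next proposition gives a basic case in which (2) follows from conditions on the primal problem alone. It is proved in Appendix A. See Bernard (2007) for a related result in continuous time.

**Proposition 1.** Let $K=X\times X$ and $s(x,a)=a$. Let $c$ and $\tau>0$ be twice continuously differentiable on a neighborhood of $K$. Suppose that (P) has a unique optimal solution, carried by a simple cycle whose set of states $Z$ lies in the interior of $X$. Suppose also that for some $\lambda_0>0$, every $\mu$ feasible to (P) satisfies $\int c\,\mathrm d\mu\ge\rho^*+\lambda_0\int d(x)^2\,\mathrm d\mu$. Then (2) holds for this $Z$ with $p=2$ and some $u^*\in C^\infty$.

The following is our main result.

**Theorem 1.** (Exactness criterion) Fix $q\ge2$ and a type $(k,\beta,p)$.

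1. Let $2k+p/\beta<1$. For every SMDP of this type and almost every sequence $r^1,r^2,\dots$, some initial segment $\{r^1,\dots,r^n\}$ is exact.
2. Let $2k+p/\beta\ge1$. There is an SMDP of this type, with continuous cost and countable $Z$, such that $\rho(R)<\rho^*$ for every finite $R$.

The number $n$ depends on the problem. The criterion describes a type as a whole, so a particular problem beyond the threshold may still have a finite exact set.

## 3 Ridge Functions near Thin Sets

The powers $(rx)^i$ span the homogeneous polynomials of degree $i$, see e.g. Lin and Pinkus (1993). Failure of linear independence is a polynomial condition on the ridge vectors. Hence, for almost every sequence and every $i$,

$$\Big\{(r^jx)^i:\ 1\le j\le\tbinom{i+q-1}{q-1}\Big\}\ \text{ is a basis of the homogeneous polynomials of degree } i. \tag{3}$$

For finite $\beta$ and $m=\lceil\beta\rceil-1$, let $n_\beta=\binom{m+q-1}{q-1}$.

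**Theorem 2.** Let $Z\subset\mathbb R^q$ be nonempty and compact. Let $0<\beta<\infty$, $0<p<\beta(1-2\dim Z)$, and $n\ge n_\beta$. For almost every $r^1,\dots,r^n$ there is a constant $C$ with the following property. For every $u\in C^\beta$ there are profiles with $\|f_j\|_p\le C\|u\|_\beta$ such that

$$\Big|u(x)-\sum_{j=1}^nf_j(r^jx)\Big|\le C\|u\|_\beta\,d(x)^p\qquad\text{for every }x\in\mathbb R^q .$$

The proof divides $Z$ into small clusters that every ridge vector can tell apart. Let $h_l=2^{-l}$.

**Lemma 1.** Let $0<\alpha<1-2\dim Z$. For almost every $r^1,\dots,r^n$ there are a constant $C$ and successively finer finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of $Z$ such that

1. every $Q\in\mathcal P_l$ has diameter at most $Ch_l^\alpha$, and
2. $|r^j(z-z')|>h_l$ for every $j\in[n]$ whenever $z$ and $z'$ lie in different members of $\mathcal P_l$.

*Proof.* Link $z,z'\in Z$ if $|r^j(z-z')|\le h_l$ for some $j$, and let $\mathcal P_l$ consist of the connected components of this graph. These partitions are nested and have the second property.

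Fix a maximal set $Y_l\subseteq Z$ of points more than $h_l$ apart. Every point of $Z$ is within $h_l$ of a point of $Y_l$, so $\mathcal P_l$ is finite. Join distinct $y,y'\in Y_l$ by an edge if $|r^j(y-y')|\le3h_l$ for some $j$. Let $S_l$ be the total Euclidean length of these edges. A chain of links in $Z$ induces a walk in $Y_l$, and the walk contains a simple path with the same ends. Therefore every $Q\in\mathcal P_l$ has diameter at most $2h_l+S_l$.

A pair $y,y'$ is joined with probability at most $Ch_l/|y-y'|$. Hence $\mathrm E[S_l]\le Ch_lN(Z,h_l)^2$, and $\sum_lh_l^{-\alpha}\mathrm E[S_l]<\infty$ by the choice of $\alpha$. It follows that $h_l^{-\alpha}S_l$ is almost surely bounded. □

*Proof of Theorem 2.* Choose $\alpha$ with $p/\beta<\alpha<1-2\dim Z$, and ridge vectors that satisfy (3) and Lemma 1. We may assume that $\|u\|_\beta=1$. Write $\delta_l=h_l^\alpha$, and let $T_z$ be the Taylor polynomial of $u$ of degree $m$ at $z$.

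For each $Q\in\mathcal P_l$ pick $z_Q\in Q$, regarding members of different partitions as distinct. Let $D_Q=T_{z_Q}$ if $l=0$. Otherwise let $D_Q=T_{z_Q}-T_{z_{Q'}}$, where $Q\subseteq Q'\in\mathcal P_{l-1}$. By Taylor's theorem, the derivatives of $D_Q$ of order $i\le m$ at $z_Q$ are bounded by $C\delta_l^{\beta-i}$. Applying (3) to each homogeneous part about $z_Q$ gives

$$D_Q(x)=\sum_{j=1}^n\pi_{j,Q}(r^jx),\qquad \pi_{j,Q}(t)=\sum_{i=0}^mw_{ij}\,(t-r^jz_Q)^i,\qquad |w_{ij}|\le C\delta_l^{\beta-i}.$$

On $B(r^jQ,h_l/2)$ we have $|t-r^jz_Q|\le C\delta_l$, and hence $|\pi_{j,Q}^{(i)}|\le C\delta_l^{\beta-i}\le C\delta_l^\beta h_l^{-i}$.

By mollifying an indicator function, choose a smooth $\chi_{j,Q}$ that equals 1 on $B(r^jQ,h_l/8)$, vanishes outside $B(r^jQ,h_l/2)$, and satisfies $|\chi_{j,Q}^{(i)}|\le C_ih_l^{-i}$. For fixed $j$ and $l$ these functions have disjoint supports. Thus

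$$f_{j,l}=\sum_{Q\in\mathcal P_l}\chi_{j,Q}\,\pi_{j,Q}\qquad\text{satisfies}\qquad \|f_{j,l}^{(i)}\|_\infty\le C_ih_l^{\alpha\beta-i}\quad\text{for every }i\ge0 .$$

Consequently $\|f_{j,l}\|_p\le Ch_l^{\alpha\beta-p}$. Since $\alpha\beta>p$, the sum $f_j=\sum_lf_{j,l}$ has $\|f_j\|_p\le C$.

Suppose that $d(x)\le h_L/8$. Let $z\in Z$ be nearest to $x$, and let $z\in Q_l\in\mathcal P_l$. For $l\le L$ we have $\sum_jf_{j,l}(r^jx)=D_{Q_l}(x)$. These terms telescope to $T_{z_{Q_L}}(x)$, which is within $C\delta_L^\beta$ of $u(x)$. The levels $l>L$ contribute at most $Ch_L^{\alpha\beta}$. The total error is therefore at most $Ch_L^p$.

If $0<d(x)\le1/8$, take the largest admissible $L$, for which $h_L<16\,d(x)$. If $d(x)=0$, let $L\to\infty$. If $d(x)>1/8$, use the boundedness of $u$ and of the profiles. □

### 3.1 Sharpness

We next show that the exponent in Theorem 2 cannot be improved. This remains true if the ridge vectors are chosen freely and the profiles are merely continuous. In this subsection we work in the plane.

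**Theorem 3.** Let $0<p<\infty$ and $p\le\beta\le\infty$. There are a countable compact set $Z\subset B(0,1/2)$ with $\dim Z\le(1-p/\beta)/2$ and a function $u\in C^\beta$ with the following property. For every finite $R$ there is $\epsilon>0$ such that no ridge function $v$ with ridge vectors in $R$ satisfies $|u-v|\le\epsilon+d^p$ on $B(0,1)$.

For $n\ge3$, let $\Theta_n$ be the family of sets $R=\{r^1,\dots,r^n\}$ with $|\det(r^i,r^j)|\ge n^{-2}$ for $i\ne j$. Once parallel vectors are merged, every finite set extends to a member of $\Theta_n$ for all large $n$. Indeed, each vector rules out at most a fraction $n^{-2}$ of the directions. Let

$$e_R(u,U)=\inf_v\ \sup_{x\in U}|u(x)-v(x)|,$$

where $v$ ranges over the ridge functions with ridge vectors in $R$.

The key lemma says that an approximation on about $\eta^{-1/2}$ small disks of radius $\eta h$ can be converted into an approximation on a whole disk of radius $h$. The loss is only logarithmic in $1/\eta$, and the conversion works around any number of centers at once. The proof is in Appendix B.

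**Lemma 2.** For every $n\ge3$ there is $C_0\ge1$ such that the following holds. Let $J\ge1$ be an integer, $\eta=4^{-J}$, and $R\in\Theta_n$. Then there is a nonempty set $V\subset\eta\mathbb Z^2\cap B(0,C_0)$ with $|V|\le C_0J\eta^{-1/2}$ such that

$$e_R\big(u,B(Y,h)\big)\le C_0J\;e_R\big(u,B(Y+hV,\eta h)\big)$$

whenever $Y$ is finite, $h>0$, and $u$ is constant on $B(y,C_0h)$ for each $y\in Y$.

Iterating the lemma gives a set that is difficult for all of $\Theta_n$.

**Proposition 2.** Let $n\ge3$ and $\sigma>0$. There are $\Lambda\ge1$ and a smooth function $\varphi$ supported in $B(0,1)$ such that, for every $h\in(0,1)$, some finite set $F\subset B(0,1)$ satisfies

1. $N(F,t)\le\Lambda\max\{t,h\}^{-1/2-\sigma}$ for $0<t\le1$, and
2. $e_R(\varphi,B(F,h))\ge h^\sigma/\Lambda$ for every $R\in\Theta_n$.

*Proof.* Fix $J$ so large that $C_0J\le\eta^{-\sigma}$. Let $L$ be the least integer with $\eta^L\le h$. Let $u$ be smooth, equal to 1 on $B(0,3C_0)$, and zero outside $B(0,6C_0)$.

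Given $R\in\Theta_n$, choose $w_j$ orthogonal to $r^j$ with $|w_j|=6C_02^j$. For $S\subseteq[n]$ put $w_S=\sum_{j\in S}w_j$, so that $|w_S|\ge12C_0$ unless $S$ is empty. The sum $\sum_S(-1)^{|S|}v(w_S)$ vanishes for every ridge function $v$ with ridge vectors in $R$. The same sum for $u$ equals 1. Let $Y_0$ consist of a nearest point of $\mathbb Z^2$ to each $w_S$. Then $e_R(u,B(Y_0,1))\ge2^{-n}$.

Take $V$ from Lemma 2 and define $Y_{l+1}=Y_l+\eta^lV$. For $y\in Y_l$, the disk $B(y,C_0\eta^l)$ lies in $B(y_0,3C_0)$ for some $y_0\in Y_0$. Either $y_0=0$ or $|y_0|\ge11C_0$, so $u$ is constant on this disk. Applying Lemma 2 repeatedly yields

$$e_R\big(u,B(Y_L,\eta^L)\big)\ge2^{-n}\eta^{\sigma L}\ge2^{-n}(\eta h)^\sigma. \tag{4}$$

For $l\le L$, the set $Y_L$ is covered by $|Y_l|\le2^n\eta^{-l(1/2+\sigma)}$ disks of radius $2C_0\eta^l$.

The sets $Y_0$ and $V$ lie in bounded parts of fixed lattices. As $R$ ranges over $\Theta_n$, the pair $(Y_0,V)$ therefore takes a finite number of values, and this number does not depend on $h$. Let $F'$ be the union of the corresponding sets $Y_L$. With $M=6C_02^{n+1}$, put $F=F'/M$ and $\varphi(x)=u(Mx)$.

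The second property follows from (4). For the first, use the covering at the least $l$ with $\eta^l\le t$ if $t\ge h$, and the bound on $|Y_L|$ if $t<h$. □

*Proof of Theorem 3.* We place a small copy of this construction near $x_n=(2^{-n},0)$ for each $n\ge3$. Let $\beta_n=\beta$ if $\beta$ is finite and $\beta_n=np$ otherwise. Define

$$\theta_n=\Big(1-\frac1n\Big)\frac p{\beta_n}\in(0,1),\qquad \sigma_n=\frac p{4n}.$$

Let $\Lambda_n$ and $\varphi_n$ be given by Proposition 2 for $n$ and $\sigma_n$. For a small $\varepsilon_n>0$, put $\delta_n=\varepsilon_n^{\theta_n}$, and let $F_n$ be the set that corresponds to $h=\varepsilon_n/\delta_n$. Set

$$Z_n=x_n+\delta_nF_n,\qquad u_n(x)=\varepsilon_n^{\,p-p/(2n)}\,\varphi_n\big((x-x_n)/\delta_n\big).$$

By scaling, and because $h\ge\varepsilon_n$, for every $R\in\Theta_n$ we have

$$\|u_n\|_{\beta_n}\le\|\varphi_n\|_{\beta_n}\,\varepsilon_n^{\,p/(2n)},\qquad e_R\big(u_n,B(Z_n,\varepsilon_n)\big)\ge\varepsilon_n^{\,p-p/(4n)}/\Lambda_n .$$

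Neither $\varphi_n$ nor $\Lambda_n$ depends on $\varepsilon_n$. We can thus choose $\varepsilon_n$ so small that

$$\delta_n\le2^{-n-4},\quad \Lambda_n\le(2\delta_n)^{-1/n},\quad \|u_n\|_{\beta_n}\le2^{-n},\quad e_R\big(u_n,B(Z_n,\varepsilon_n)\big)\ge3\varepsilon_n^p. \tag{5}$$

Let $Z=\{0\}\cup\bigcup_nZ_n$ and $u=\sum_nu_n$. Then $Z$ is countable and compact, and $u\in C^\beta$. The disks $B(x_n,2\delta_n)$ are disjoint, so $u=u_n$ on $B(Z_n,\varepsilon_n)$. On this set $d\le\varepsilon_n$. By (5), the asserted property holds with $\epsilon=\varepsilon_n^p$ for every $R\in\Theta_n$. It therefore holds for every finite $R$.

It remains to bound the dimension. We claim that

$$N(Z_n,t)\le t^{-k_n}\quad\text{for }0<t\le1,\qquad\text{where }k_n=(1-\theta_n)\Big(\frac12+\sigma_n\Big)+\frac1n .$$

If $t\ge2\delta_n$, the left-hand side is 1. Otherwise $\Lambda_n\le t^{-1/n}$. For $\delta_n<t<2\delta_n$ we have $N(Z_n,t)\le\Lambda_n$. For $t\le\delta_n$ the claim follows from Proposition 2 and the inequality $\delta_n/\max\{t,\varepsilon_n\}\le t^{\theta_n-1}$.

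The sets $Z_n$ with $2^{-n}\le t/4$ lie in $B(0,t/2)$. Hence for every fixed $n'$,

$$N(Z,t)\le1+\sum_{n<n'}|Z_n|+\log_2(4/t)\;t^{-\sup_{n\ge n'}k_n}.$$

Since $k_n\to(1-p/\beta)/2$, the bound on $\dim Z$ follows. □

Because $Z$ is countable, almost every $r$ is injective on it. Every continuous function on $Z$ then has the form $f(rx)$ with $f$ continuous. The obstruction lies entirely in the neighborhoods of $Z$.

## 4 Exact Sets of Ridge Vectors

We now return to the linear programs. The first step is to fit the error of Theorem 2 into the slack of (2).

**Corollary 1.** Consider an SMDP of type $(k,\beta,p)$ with $\beta<\infty$ and $2k+p/\beta<1$. For almost every sequence of ridge vectors there are a polynomial $\pi$ and profiles $f_j\in C^p$ such that (2) holds with $\lambda/2$ in place of $\lambda$ and with $u^*$ replaced by

$$v(x)=\pi(x)+\sum_{j=1}^{n_\beta}f_j(r^jx).$$

*Proof.* Choose $\beta'<\beta$ with $p<\beta'(1-2k)$. Let $\chi$ be smooth, compactly supported, and equal to 1 on $X$. Mollifications of $u^*$ converge to $u^*$ in $C^{\beta'}$. On a ball, polynomials approximate a smooth function together with any finite number of its derivatives. Hence $\|\chi(u^*-\pi)\|_{\beta'}$ can be made arbitrarily small by the choice of $\pi$. Apply Theorem 2 to $\chi(u^*-\pi)$ with smoothness $\beta'$. For a suitable $\pi$ we obtain $|u^*-v|\le(\lambda/2)d^p$ on $X$, which gives the statement. □

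For the converse we use a *model problem*. Let $X$ be a closed ball and $Z\subseteq X$ a nonempty compact set. Let $u^*\in C^\beta$ and $p>0$. Take $K=X\times X$, $s(x,a)=a$, $\tau=1$, and

$$c(x,a)=2\sup_X|u^*|+u^*(x)-u^*(a)+d(x)^p+d(a)^p .$$

The standing assumptions hold. Staying at a point of $Z$ is optimal, so $\rho^*=2\sup_X|u^*|$, and (2) holds with $\lambda=1$.

Suppose that $(\rho^*-\epsilon,v)$ satisfies (1). Fix $z\in Z$ and add a constant to $v$ so that $v(z)=u^*(z)$. The constraints for $(x,z)$ and $(z,x)$ then give

$$|u^*(x)-v(x)|\le\epsilon+d(x)^p\qquad\text{for every }x\in X. \tag{6}$$

*Proof of Theorem 1.* For the first statement we may assume that $\beta$ is finite. By (3), the polynomial in Corollary 1 is a ridge function with ridge vectors $r^1,\dots,r^n$ for some $n\ge n_\beta$. So is $v$, and $(\rho^*,v)$ satisfies (1).

Given $\delta>0$, approximate the profiles to obtain a piecewise linear $v'$ with $|v-v'|\le\delta$ on $X$. The pair $(\rho^*,v')$ violates (1) by at most $2\delta\le2\delta(c+\tau)$. Therefore

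$$\Big(\frac{\rho^*-2\delta}{1+2\delta},\ \frac{v'}{1+2\delta}\Big)$$

is feasible. Letting $\delta\to0$ shows that $\{r^1,\dots,r^n\}$ is exact.

For the second statement, apply Theorem 3 with $\max\{\beta,p\}$ in place of $\beta$. This gives $u\in C^\beta$ and $\dim Z\le k$. Place $Z$ in the plane of the first two coordinates of $\mathbb R^q$, let $u^*(x)=u(x_1,x_2)$, and form the model problem on the unit ball.

The restriction of a ridge function to this plane is a planar ridge function, with ridge vectors in a finite set determined by $R$. By (6) and Theorem 3, there is $\epsilon>0$ such that $\rho(R)\le\rho^*-\epsilon$. □

## 5 The Algorithm

Theorem 1 does not tell us when enough ridge vectors have been drawn. The algorithm below decides this by comparing the flow imbalance with the amount that coarse breakpoints could explain.

Let $\Omega$ be a power of two with $|x|<\Omega$ on $X$. For each current ridge vector $r^j$ we keep a partition $\mathcal I_j$ of $[-\Omega,\Omega)$ into half-open intervals obtained by repeated bisection. We call such intervals *dyadic*. Their endpoints are the breakpoints.

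The semi-infinite program (PW) minimizes $\int c\,\mathrm d\mu$ over finitely supported $\mu\ge0$. Its constraints are $\int\tau\,\mathrm d\mu=1$ and $\nu(v)=0$ for every piecewise linear ridge function $v$ with the current ridge vectors and breakpoints. By Theorem 5 of Klabjan and Adelman (2007), (PW) is solvable, and its value is the largest $\rho$ for which such a ridge function satisfies (1). We assume that it is solved exactly.

For a solution $\mu$ and $I\in\mathcal I_j$, define

$$E_j(I)=|I|^2\,\bar\mu\{x:r^jx\in I\},\qquad E_j=\sum_{I\in\mathcal I_j}E_j(I)>0,\qquad E=\max_{j\le n}E_j .$$

We measure the imbalance by the number $g\ge0$ with

$$g^2=\iint e^{xy}\,\nu(\mathrm dx)\,\nu(\mathrm dy)=\sum_\kappa\frac{\nu(x^\kappa)^2}{\kappa!}, \tag{7}$$

where $\kappa$ ranges over multi-indices. The double integral is a finite sum, since $\mu$ has finite support. Thus no optimization problem has to be solved to enlarge the basis.

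> 1: Choose $n\ge1$ and draw $r^1,\dots,r^n$. Each starts with the single interval $[-\Omega,\Omega)$. Every new interval has credit 0.
> 2: **loop**
> 3:  Solve (PW), and compute the $E_j(I)$ and $g$.
> 4:  For every $j\le n$ and $I\in\mathcal I_j$, add $E_j(I)/E_j$ to the credit of $I$.
> 5:  Bisect every interval whose credit is at least 1.
> 6:  **if** $g>nE$ **then** draw $r^{n+1}$, give it the interval $[-\Omega,\Omega)$, and increase $n$ by 1.
> 7: **end loop**
>
> Algorithm 1: Generation of breakpoints and ridge vectors

The use of credit is borrowed from the covering algorithm of Bar-Yehuda and Even (1981).

Let $\mu_t$ and $\rho_t$ be the solution and the value in iteration $t$. The values are nondecreasing and at most $\rho^*$. For $0<\epsilon\le1$, let

$$\mathcal N(\epsilon)=\sum_{l\ge0:\ 4^{-l}\ge\epsilon}N(Z,2^{-l}).$$

**Theorem 4.** For a given SMDP, the following statements hold for almost every sequence of ridge vectors.

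1. $\rho_t\to\rho^*$, and every weak limit point of $\{\mu_t\}_t$ is optimal to (P).
2. If the SMDP is of type $(k,\beta,p)$ with $p\ge2$ and $2k+p/\beta<1$, then only finitely many ridge vectors are added. The final set is exact.
3. Suppose in addition that $p=2$, $\beta<\infty$, and initially $n\ge n_\beta$. Then for every $0<\epsilon\le1$ the algorithm reaches $\rho_t\ge\rho^*-\epsilon$ with at most $C\mathcal N(\epsilon)$ iterations and breakpoints. The constant depends on the SMDP, the ridge vectors, and the initial $n$.

Note that $\mathcal N(\epsilon)\le\epsilon^{-k/2-o(1)}$. If $Z$ is finite, then $\mathcal N(\epsilon)\le|Z|(1+\log_4(1/\epsilon))$ and the convergence is geometric. In that case any $\beta\in(2,3]$ can be used, for which $n_\beta=q(q+1)/2$. This covers the problems of Proposition 1.

We first record what the credits accomplish.

**Lemma 3.** Fix $j$. In $t$ iterations at most $t$ intervals of $\mathcal I_j$ are bisected. For any finite family $\mathcal B$ of dyadic intervals, there are at most $4|\mathcal B|$ iterations in which the members of $\mathcal B\cap\mathcal I_j$ contribute at least half of $E_j$.

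*Proof.* Each iteration distributes one unit of credit over $\mathcal I_j$, and each bisection consumes at least one unit. This gives the first statement. An interval receives less than two units during its lifetime, which gives the second. □

*Proof of Theorem 4.* From $c+\tau\ge1$ we get $\bar\mu_t(X)\le M$, where $M=2(1+\rho^*)$. Let $f'$ be Lipschitz on $[-\Omega,\Omega]$. On each $I\in\mathcal I_j$, the function $f$ is within $\mathrm{Lip}(f')|I|^2$ of its piecewise linear interpolant. The ridge function defined by the interpolant is annihilated by $\nu_t$. Hence

$$|\nu_t(f(r^jx))|\le\mathrm{Lip}(f')\,E_j\qquad\text{for }j\le n. \tag{8}$$

We start with convergence. Given $\delta>0$, let $\mathcal B$ consist of the dyadic intervals with $M|I|^2>\delta/2$. Whenever $E_j\ge\delta$, these intervals contribute at least half of $E_j$. By Lemma 3, $E_j\to0$ for every ridge vector that is ever drawn.

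The measures $\mu_t$ have bounded mass on a compact set, so they have weak limit points. Let $\mu$ be one, with imbalance $\nu$. If $n$ stays bounded, then eventually $g\le nE\to0$, and all moments of $\nu$ vanish by (7). If $n\to\infty$, then (8) gives $\nu((r^jx)^i)=0$ for all $i$ and $j$, and all moments vanish by (3). In both cases $\nu=0$, so $\mu$ is feasible to (P). Lower semi-continuity of $c$ yields

$$\rho^*\le\int c\,\mathrm d\mu\le\lim_t\rho_t\le\rho^*,$$

which proves the first statement.

For the second statement we may assume that $\beta$ is finite. Integrate the inequality of Corollary 1 against $\mu_t$ and use (8). Whenever $n\ge n_\beta$, we obtain

$$\rho^*-\rho_t+\frac\lambda2\,\bar\mu_t(d^p)\le|\nu_t(\pi)|+CE. \tag{9}$$

Let $n_0\ge n_\beta$ be such that $\pi$ is a ridge function with polynomial profiles and ridge vectors $r^1,\dots,r^{n_0}$. If $n\ge n_0$, then $|\nu_t(\pi)|\le CE$ by (8), and so $\bar\mu_t(d^p)\le CE$. Theorem 2, applied with the first $n_\beta$ ridge vectors, and (8) now give

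$$|\nu_t(u)|\le C\|u\|_\beta\,E\qquad\text{for every }u\in C^\beta .$$

With $\chi$ as in Corollary 1, we have $\|\chi x^\kappa\|_\beta\le C^{1+|\kappa|}$. Substituting these functions into (7) shows that $g\le C_1E$, where $C_1$ does not depend on $t$ or $n$. No ridge vector is added once $n\ge\max\{n_0,C_1\}$. The final set is exact by the first statement.

For the third statement, let $\bar n$ bound the number of ridge vectors. Consider an iteration in which $\rho^*-\rho_t>\epsilon$ and no ridge vector is added. By (7), $|\nu_t(\pi)|\le Cg\le C\bar nE$. Choose $j$ with $E_j=E$. Then (9) gives

$$\epsilon+\bar\mu_t(d^2)\le C_2E_j$$

for a constant $C_2\ge1$. Put $\theta=1/(2C_2M)$. Let $\mathcal B_j$ be the family of dyadic intervals with

$$|I|^2>\theta\big(\epsilon+\operatorname{dist}(I,r^jZ)^2\big).$$

If $r^jx\in I$, then $\operatorname{dist}(I,r^jZ)\le d(x)$. The intervals outside $\mathcal B_j$ therefore contribute at most $\theta(M\epsilon+\bar\mu_t(d^2))\le E_j/2$. By Lemma 3, the number of iterations with $\rho^*-\rho_t>\epsilon$ is at most $\bar n+4\sum_{j\le\bar n}|\mathcal B_j|$.

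A member of $\mathcal B_j$ of length $h$ has $h>\sqrt{\theta\epsilon}$, and its distance from $r^jZ$ is less than $h/\sqrt\theta$. There are at most $CN(Z,h)$ such intervals. Since $N(Z,h/2)\le CN(Z,h)$, summing over the dyadic lengths gives $|\mathcal B_j|\le C\mathcal N(\epsilon)$. This bounds the number of iterations. Lemma 3 then bounds the number of breakpoints. □

The order $\mathcal N(\epsilon)$ cannot be improved by any choice of ridge vectors and breakpoints.

**Proposition 3.** Let $X=B(0,2)$, and let $Z$ be a nonempty compact subset of the segment $[-1,1]$ on the first axis. Consider the model problem with $p=2$ and $u^*(x)=32x_1^2$ on $X$. If $0<\epsilon\le1$ and $(\rho^*-\epsilon,v)$ satisfies (1) for a piecewise linear ridge function $v$, then $v$ has at least $\mathcal N(\epsilon)/4-1$ breakpoints in total.

*Proof.* Restrict $v$ to the segment $[-2,2]$ of the first axis. Each breakpoint creates at most one kink there. Let $I$ be an interval on which $v$ is linear. Take the second difference of $u^*-v$ at the endpoints and the midpoint of $I$. By (6),

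$$16|I|^2\le4\big(\epsilon+\max_Id^2\big).$$

Hence $2|I|\le\sqrt\epsilon+\min_Id+|I|$, and so $\int_I\mathrm dt/(\sqrt\epsilon+d(t))\le1$. The number of linear pieces is therefore at least

$$\int_{-2}^2\frac{\mathrm dt}{\sqrt\epsilon+d(t)}\ \ge\ \frac14\sum_{l\ge0:\ 4^{-l}\ge\epsilon}2^l\,\big|\{t:d(t)\le2^{-l}\}\big|\ \ge\ \frac{\mathcal N(\epsilon)}4 .$$

The first inequality follows by summing a geometric series for each $t$. The second uses disjoint intervals of length $2^{-l}$ centered at separated points of $Z$. □

## A Proof of Proposition 1

Index the states $z_i$ of the cycle periodically. Let $\lambda=\lambda_0/8$, and define

$$\omega(x,y)=d(x)^2+d(y)^2,\qquad \tilde c=c-\rho^*\tau-4\lambda\omega .$$

Every closed walk defines a feasible solution of (P), so its $\tilde c$-length is nonnegative. Let $u_0(x)$ be the infimum of the $\tilde c$-lengths of the nonempty walks from $x$ to $z_1$. This function is finite and Lipschitz, and

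$$u_0(x)-u_0(y)\le\tilde c(x,y). \tag{10}$$

Equality holds for the pairs $(z_i,z_{i+1})$, because the cycle has length zero. The inequality is strict for every other pair in $Z\times Z$. Otherwise that pair and a part of the cycle would form a second optimal solution.

**Claim 1.** There are $\delta_0>0$ and a function $u_1$ that is a quadratic polynomial on each $B(z_i,\delta_0)$, such that $|u_1-u_0|\le Cd^2$ and $u_1(x)-u_1(y)\le\tilde c(x,y)+\lambda\omega(x,y)$ on $B(Z,\delta_0)$.

By (10),

$$u_0(z_{i-1})-\tilde c(z_{i-1},x)\le u_0(x)\le u_0(z_{i+1})+\tilde c(x,z_{i+1}).$$

Both bounds are twice continuously differentiable near $z_i$, and they agree at $z_i$. Hence $u_0(z_i+\xi)=\ell_i(\xi)+O(|\xi|^2)$ with $\ell_i$ affine. Since (10) is tight on the cycle, there are quadratic forms $Q_i$ with

$$\tilde c(z_i+\xi,z_{i+1}+\xi')=\ell_i(\xi)-\ell_{i+1}(\xi')+Q_i(\xi,\xi')+o(|\xi|^2+|\xi'|^2).$$

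Let $S_i(\xi)$ be the infimum of $\sum_{l\ge0}Q_{i+l}(\xi_l,\xi_{l+1})$ over the finitely supported sequences with $\xi_0=\xi$. Perturb a long repetition of the cycle by $t\xi_l$ and let $t\to0$. Closed walks have nonnegative length, so $S_i(\xi)\ge-Q_{i-1}(0,\xi)$.

Over sequences of a fixed length the infimum is thus finite, and hence a quadratic form in $\xi$. The pointwise limit $S_i$ is also a quadratic form. By its definition, $S_i(\xi)\le Q_i(\xi,\xi')+S_{i+1}(\xi')$.

Put $u_1(z_i+\xi)=\ell_i(\xi)+S_i(\xi)$. For small $\delta_0$, the required inequality follows from the expansion near consecutive states. Near the other pairs it follows from the strictness of (10). This proves Claim 1.

Next we join $u_1$ to $u_0$. For a small $\delta>0$, let

$$\chi(x)=\min\big\{1,\ \delta\max\{0,\log(\delta_0/d(x))\}\big\},\qquad u_2=u_0+\chi\,(u_1-u_0),$$

with $\chi=1$ on $Z$. Suppose that $d(x)\le d(y)$. Then $u_2(x)-u_2(y)$ is a convex combination of $u_0(x)-u_0(y)$ and $u_1(x)-u_1(y)$, with weight $\chi(y)$ on the latter, plus the remainder

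$$(\chi(x)-\chi(y))\,(u_1(x)-u_0(x)).$$

Terms with a zero coefficient are omitted. The remainder vanishes if $d(x)=0$. Otherwise its absolute value is at most $C\delta\,d(x)^2\log(d(y)/d(x))\le C\delta\,d(y)^2$. The case $d(y)\le d(x)$ is symmetric. For small $\delta$ we conclude that $u_2(x)-u_2(y)\le\tilde c+2\lambda\omega$ on $X\times X$.

The function $u_2$ is continuous, and it is smooth near $Z$. Smoothing it away from $Z$ gives $u^*\in C^\infty$ with $|u^*-u_2|\le\lambda d^2$ on $X$. Then $u^*(x)-u^*(y)\le\tilde c+3\lambda\omega=c-\rho^*\tau-\lambda\omega$, which is (2). □

## B Proof of Lemma 2

In this appendix all constants depend only on $n$. Let $D=n-1$ and $\Delta_tf(\xi)=f(\xi+t)-f(\xi)$. All polynomials have degree less than $D$.

We use the following theorem of Whitney (1957). Let $f$ be continuous on a compact interval, and suppose that $|\Delta_t^Df(\xi)|\le1$ whenever $\xi$ and $\xi+Dt$ lie in the interval. Then $f$ differs from some polynomial on that interval by at most a constant depending only on $D$.

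The first claim compares a profile with a fixed polynomial on any short interval, using few finite differences.

**Claim 2.** For every $\xi_0\in[-3n,3n]$ there is a set $T(\xi_0)\subset[-C,C]^2$, covered by $CJ$ squares of side $\eta$, with the following property. Let $f$ be continuous, and let $\pi$ interpolate $f$ at $0,1,\dots,D-1$. If $|\Delta_t^Df(\xi)|\le1$ for every $(\xi,t)\in T(\xi_0)$, then $|f-\pi|\le CJ$ on $[\xi_0,\xi_0+\eta]$.

Suppose that the $D$th differences of $f$ along an arithmetic progression with at most $C$ terms are bounded by 1. Then, on this progression, $f$ is within $C$ of its interpolant at any $D$ consecutive terms. This follows by solving for one further term at a time.

For $0\le i\le2J$, let $b_i=2^{-i}\lfloor2^i\xi_0\rfloor$, and let $\pi_i$ interpolate $f$ at the nodes $b_i+2^{-i}\{0,\dots,D-1\}$. Include in $T(\xi_0)$ the $O(J)$ pairs that define the $D$th differences along the progressions

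$$\mathbb Z\cap[-3n,4n]\qquad\text{and}\qquad b_i+2^{-i-1}\{0,\dots,2D\},\quad0\le i<2J .$$

The $i$th progression of the second kind contains the nodes of $\pi_i$. It also contains the nodes of $\pi_{i+1}$ as consecutive terms. Hence $|\pi_{i+1}-\pi_i|\le C$ at the nodes of $\pi_i$. By Lagrange's formula, such a bound holds on $[b_i,b_i+2^{1-i}]$, which contains $[\xi_0,\xi_0+\eta]$. In the same way, $|\pi_0-\pi|\le C$ on $[\xi_0,\xi_0+\eta]$.

Finally, include all pairs for which $\xi$ and $\xi+Dt$ lie in $I=[b_{2J},b_{2J}+D\eta]$. They are covered by $C$ squares of side $\eta$. By Whitney's theorem, $f$ is within $C$ of a polynomial on $I$. Since $I$ contains the nodes of $\pi_{2J}$, it follows that $|f-\pi_{2J}|\le C$ on $I\supseteq[\xi_0,\xi_0+\eta]$. Adding these $2J+2$ estimates proves Claim 2.

We now construct $V$. Let $\Gamma=\{0,\dots,D-1\}^2$, and for $j\in[n]$ let

$$G_j=\bigcup_{i=0}^{D-1}\big[i,\,i+\sqrt\eta\big]\ \cup\ \big(\sqrt\eta\,\mathbb Z\cap[-3,D+3]\big)\ \cup\ r^j\Gamma .$$

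The first two parts are the baby steps and the giant steps. The set $G_j$ is covered by $C\eta^{-1/2}$ intervals $[\xi_0,\xi_0+\eta]$ with $|\xi_0|\le3n$. Let $T_j$ be the union of the corresponding sets $T(\xi_0)$.

For $i\ne j$, define $w_{ji}\in\mathbb R^2$ by $r^iw_{ji}=0$ and $r^jw_{ji}=1$. Since $R\in\Theta_n$, we have $|w_{ji}|\le n^2$. Let

$$W=\Gamma\ \cup\ \Big\{\xi r^j+t\sum_{i\in S}w_{ji}\ :\ j\in[n],\ (\xi,t)\in T_j,\ S\subseteq[n]\setminus\{j\}\Big\}.$$

This set lies in $B(0,C)$ and is covered by $CJ\eta^{-1/2}$ disks of radius $\eta$. Let $V$ consist of the points of $\eta\mathbb Z^2$ within distance $\eta$ of $W$. For a sufficiently large $C_0$ we have $|V|\le C_0J\eta^{-1/2}$ and $W\subset B(V,\eta)\subset B(0,C_0)$.

To prove the inequality of the lemma, we may assume by scaling that $h=1$. Suppose that $v=\sum_jf_j(r^jx)$ satisfies $|u-v|\le e$ on $B(Y+V,\eta)$, where $e>0$. Then $|v-u(y)|\le e$ on $y+W$ for every $y\in Y$. Let $\pi_{j,y}$ interpolate $f_j$ at $r^jy+\{0,\dots,D-1\}$.

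**Claim 3.** $|f_j-\pi_{j,y}|\le CJe$ on $r^jy+G_j$.

A difference in the direction $w_{ji}$ annihilates the $i$th term of $v$. Therefore

$$\Delta_t^Df_j(r^jy+\xi)=\sum_{S\subseteq[n]\setminus\{j\}}(-1)^{D-|S|}\;v\Big(y+\xi r^j+t\sum_{i\in S}w_{ji}\Big).$$

The signs sum to zero, so for $(\xi,t)\in T_j$ the right-hand side is at most $2^De$ in absolute value. Claim 3 now follows from Claim 2.

**Claim 4.** If $y,y'\in Y$ and $|r^jy-r^jy'|\le3$, then $|\pi_{j,y}-\pi_{j,y'}|\le CJe$ on $[r^jy-1,r^jy+1]$.

For $0\le i<D$, the interval $r^jy+[i,i+\sqrt\eta]$ lies in $r^jy'+[-3,D+3]$ and contains a point of $r^jy'+\sqrt\eta\,\mathbb Z$. This gives $D$ points common to $r^jy+G_j$ and $r^jy'+G_j$. They lie in $r^jy+[0,D]$ and are at least $1/2$ apart. By Claim 3, the two polynomials differ by at most $CJe$ at these points. Lagrange's formula proves Claim 4.

The function $\sum_j\pi_{j,y}(r^jx)-u(y)$ is a polynomial in $x$ of degree less than $D$. By Claim 3, it is at most $CJe$ in absolute value on the grid $y+\Gamma$. Interpolation on this grid gives

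$$\Big|\sum_{j=1}^n\pi_{j,y}(r^jx)-u(y)\Big|\le CJe\qquad\text{for }x\in B(y,1). \tag{11}$$

It remains to patch the polynomials together. For each $j$, choose continuous functions $\psi_{j,y}\ge0$, $y\in Y$, that sum to 1 on $r^jB(Y,1)$, with $\psi_{j,y}$ supported in $[r^jy-2,r^jy+2]$. Define the new profiles

$$\tilde f_j=\sum_{y\in Y}\psi_{j,y}\,\pi_{j,y}.$$

If $x\in B(y,1)$ and $\psi_{j,y'}(r^jx)\ne0$, then $|r^jy-r^jy'|\le3$. By Claim 4, $\tilde f_j(r^jx)$ is within $CJe$ of $\pi_{j,y}(r^jx)$. Together with (11) and $u(x)=u(y)$, this shows that $|u-\sum_j\tilde f_j(r^jx)|\le CJe$ on $B(Y,1)$. Enlarging $C_0$ if necessary and taking the infimum over $e$ proves the lemma. □
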